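# How Many Tasks Can Mixing Save? Negative Weights and Worst-Case Task Complexity in Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Task interpolation compensates for a shortage of meta-training tasks by mixing the available ones. We ask how many real tasks any form of linear mixing can replace. In our model, tasks are vectors drawn from an arbitrary distribution on the unit ball of an unknown $d$-dimensional subspace. The task complexity is the worst-case number of tasks needed before a new task is likely to lie within $\varepsilon$ of a mixed one. We show that it is governed by the number of negative mixing weights. Adding $p$ tasks and subtracting $p-1$ reduces it from order $\varepsilon^{-d}$ to order $\varepsilon^{-d/p}$. Conversely, a rule with at most $p-1$ negative weights needs $e^{\Omega(d/p)}$ tasks at constant accuracy, however many tasks it mixes and however it chooses the weights. It needs $\varepsilon^{-\Omega(d/p)}$ tasks for small $\varepsilon$ when $8p^2\le d$. Convex mixing of $k$ tasks leaves the exponent at $(1-o(1))d$ exactly when $k=o(d)$. Under Gaussian observations, these bounds control the few-shot risk of an unrestricted meta-learner. With $T\ge d$ known training tasks, large ambient dimension and $p\approx d\log T$, that risk is minimax optimal up to logarithmic factors.

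## 1 Introduction

A meta-learner with enough capacity can memorize its training tasks. It then treats a new support set as evidence about which old task it is facing, and further shots do not remove its error. This is most damaging when tasks are scarce.

Yao, Zhang and Finn (2022) proposed a remedy, meta-learning with task interpolation (MLTI). It trains on convex combinations of pairs of tasks in order to fill the gaps between them. The method performs well empirically, and a second-order expansion shows that it acts as a regularizer. That analysis leaves the motivating question open. By how much can mixing reduce the number of tasks required, and which mixing rule reduces it most?

We study this question with no smoothness or density assumption on the task distribution. Table 1 summarizes the answer. In the worst case, mixing more tasks with positive weights changes the exponent of the task complexity by at most a constant factor. Negative weights keep reducing it, and a single one already gives a square root.

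| Mixing rule | Exponent $\kappa$ in the task complexity $\varepsilon^{-\kappa}$ |
|---|---|
| No mixing | $d$ |
| Convex mixing of $k$ tasks, $2\le k\le d+1$ (MLTI: $k=2$) | between $d-2\sqrt{dk}$ and $d-k/2$ |
| $\theta_1+\theta_2-\theta_3$ | $d/2$ |
| Add $p$ tasks and subtract $p-1$ | $d/p$ |
| Best rule with at most $p-1$ negative weights, $8p^2\le d$ | between $d/(192p)$ and $d/p$ |

*Table 1: Worst-case task complexity as $\varepsilon\to0$, for tasks in an unknown $d$-dimensional subspace.*

The paper makes three contributions. (1) Theorem 1 determines the best exponent for a given number of negative weights, up to an absolute constant when $8p^2\le d$, and up to a factor $p^{o(1)}$ for $p$ almost as large as $d$. The lower bounds allow arbitrarily many positive weights of arbitrary size. (2) Theorem 2 shows that convex mixing improves the leading term of the exponent only when it combines $\Omega(d)$ tasks at once. (3) Theorem 3 converts these results into bounds on few-shot risk in a Gaussian model.

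## 2 Preliminaries

**Problem statement.** A task is a vector $\theta\in\mathbb R^D$, for example the mean of a class in a fixed feature space. Its support set consists of $n$ samples from $\mathcal N(\theta,\sigma^2I)$. The sample mean is
$$Y=\theta+\tau Z,\qquad \tau=\sigma/\sqrt n,\qquad Z\sim\mathcal N(0,I).$$
Let $\mathcal P_d$ be the set of all distributions supported on the unit ball of some $d$-dimensional subspace of $\mathbb R^D$. The training tasks $S=(\theta_1,\dots,\theta_T)$ and the test task $\theta$ are drawn i.i.d. from an unknown $\pi\in\mathcal P_d$. To isolate the shortage of tasks, we assume that the training tasks are known exactly.

We write $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants, which are absolute unless they carry subscripts.

**Unrestricted meta-learning.** Given a meta-training distribution $Q$ over tasks, the meta-learner minimizes $\mathbb E_{u\sim Q}\,\mathbb E|A(u+\tau Z)-u|^2$ over all adaptation maps $A$. The minimizer is the posterior mean
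$$A_Q(y)=\frac{\int u\,e^{-|y-u|^2/2\tau^2}\,Q(du)}{\int e^{-|y-u|^2/2\tau^2}\,Q(du)}.$$
For $Q$ uniform on $S$, this is the usual model of a meta-learner that memorizes (Raventós et al., 2023). Its error on a task $\theta$ is
$$\mathrm{err}(Q,\theta)=\big(\mathbb E|A_Q(\theta+\tau Z)-\theta|^2\big)^{1/2}.$$
An augmentation method builds a distribution $Q_S$ from $S$. Its risk is $\mathcal R=\mathbb E_{S,\theta}\,\mathrm{err}(Q_S,\theta)^2$.

## 3 Meta-Learning with Signed Task Mixing

We first describe the family of methods being compared.

**Definition 1 (mixing rule).** *A mixing rule $\mathcal W$ is a nonempty set of finite real vectors, each with entries summing to one. It generates the tasks*
$$\mathcal W(S)=\Big\{\sum_i w_ix_i:\ w\in\mathcal W,\ x_i\in S\Big\},$$
*where the $x_i$ may repeat. The order of $w$ is its length, and its balance is*
$$\min\big\{\#\{i:w_i>0\},\ 1+\#\{i:w_i<0\}\big\}.$$

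Repetition ensures that $S\subseteq\mathcal W(S)$. The balance counts the terms on the shorter side when $\theta=\sum_iw_ix_i$ is rearranged to have positive coefficients. Three rules will be used.

**Convex mixing.** The rule $\mathcal C_k$ consists of all probability vectors of length $k$. The task means produced by MLTI with linear interpolation belong to $\mathcal C_2(S)$.

**Task analogies.** The rule $\mathcal A_p$ has one weight vector, with $p$ entries equal to $1$ and $p-1$ entries equal to $-1$. It generates
$$\theta_{i_1}+(\theta_{i_2}-\theta_{i_3})+\dots+(\theta_{i_{2p-2}}-\theta_{i_{2p-1}}).\tag{1}$$
Thus $\mathcal A_1$ performs no mixing. To train with $\mathcal A_p$, we draw the indices independently and uniformly. An episode is obtained by shifting the samples of one task by differences of other prototypes (Appendix A).

**All rules of balance at most $p$.** The rule $\mathcal B_p$ consists of every weight vector of balance at most $p$, with no limit on its length or entries. It contains $\mathcal A_p$ and every rule with at most $p-1$ negative weights.

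The next definition measures how well a rule fills the gaps between tasks.

**Definition 2 (task complexity).** *Let $\Delta=\mathrm{dist}(\theta,\mathcal W(S))$. The task complexity $T_{\mathcal W}(\varepsilon)$ is the least $T$ such that $\mathbb P(\Delta>\varepsilon)\le1/2$ for every $\pi\in\mathcal P_d$. Its exponent is*
$$\kappa(\mathcal W)=\liminf_{\varepsilon\to0}\frac{\log T_{\mathcal W}(\varepsilon)}{\log(1/\varepsilon)}.$$

Since $\Delta$ refers to the closest mixed task, a lower bound on $T_{\mathcal W}$ applies to every way of choosing partners and weights within the rule. This includes learned choices and choices made after seeing the test task.

## 4 Theoretical Analysis

We first reduce meta-learning with mixed tasks to an extremal problem. We then analyze general and convex rules, and finally return to the risk. All proofs are in Appendix B.

### 4.1 From Few-Shot Error to Free Sets

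The first lemma shows that distance to the mixed tasks determines the error, up to a term that vanishes with the number of shots.

**Lemma 1.** *(a) If $Q$ is compactly supported in a $d$-dimensional subspace containing $\theta$, then*
$$\mathrm{err}(Q,\theta)\ge\mathrm{dist}(\theta,\operatorname{supp}Q)-\tau\sqrt d/2.$$
*(b) If $Q$ is uniform on a list $u_1,\dots,u_M\in\mathbb R^D$, then*
$$\mathrm{err}(Q,\theta)\le\min_i|u_i-\theta|+6\tau\sqrt{\log(2M)}.$$

The same distance gives a guarantee for any architecture. If a loss in $[0,1]$ is computed from $n$ samples of a task, Pinsker's inequality makes its expectation $1/(2\tau)$-Lipschitz in the task. The expected test loss of any learner therefore exceeds its largest expected loss on the mixed tasks by at most $\Delta/(2\tau)$.

Call a finite set $P$ *$\varepsilon$-free* for $\mathcal W$ if $\mathrm{dist}(x,\mathcal W(P\setminus\{x\}))>\varepsilon$ for every $x\in P$. Let $\alpha_{\mathcal W}(\varepsilon)$ be the largest size of such a set in the unit ball of $\mathbb R^d$.

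**Lemma 2.** *For every rule $\mathcal W$ and every $\pi\in\mathcal P_d$, we have $\mathbb P(\Delta>\varepsilon)\le\alpha_{\mathcal W}(\varepsilon)/(T+1)$. Moreover,*
$$\tfrac12\alpha_{\mathcal W}(\varepsilon)\le T_{\mathcal W}(\varepsilon)\le2\alpha_{\mathcal W}(\varepsilon).$$

### 4.2 Task Complexity of General Mixing Rules

Our main theorem compares task analogies with all rules of at most the same balance.

**Theorem 1.** *Let $d,p\ge1$ be integers.*

*(a) For all $\varepsilon\in(0,1)$,*
$$c_{d,p}\,\varepsilon^{-d/p}\le T_{\mathcal A_p}(\varepsilon)\le2p\,(1+2p/\varepsilon)^{d/p}.$$

*(b) We have $T_{\mathcal B_p}(1/6)\ge c\,e^{cd/p}$. This bound already holds for $\pi$ uniform on $\{\pm d^{-1/2}\}^d$.*

*(c) If $d\ge8p^2$ and $\varepsilon\le1/(Cp)$, then*
$$T_{\mathcal B_p}(\varepsilon)\ge\tfrac18\,(Cp\,\varepsilon)^{-d/(192p)}.$$

*(d) Let $\lambda_p=\exp\big(C\sqrt{\log(2p)}\big)$. If $d\ge p\lambda_p$, then $\kappa(\mathcal B_p)\ge d/(p\lambda_p)$.*

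Parts (a) and (c) give, with absolute constants,
$$\log T_{\mathcal B_p}(\varepsilon)\asymp\log T_{\mathcal A_p}(\varepsilon)\asymp\frac dp\log\frac1\varepsilon\qquad\text{for }d\ge8p^2\text{ and }\varepsilon\le c/p^2.$$
In this range, one fixed vector of signs matches, up to a constant in the exponent, an oracle that may use all training tasks with arbitrary weights of balance at most $p$.

Parts (a) and (b) describe the dependence on dimension. At accuracy $1/6$, polynomially many tasks can suffice only if $p=\Omega(d/\log d)$. Analogies need $O(d^2)$ tasks for $p=d$, and $O(d\log(2d))$ tasks for $p=\lceil d\log(2d)\rceil$.

The difficulty in (c) and (d) is the unlimited number of weights, which defeats a direct union bound. We divide the coordinates into two blocks. The first uses sums of squares to force any approximate linear relation of balance at most $p$ to concentrate on fewer than $2p$ tasks. The second is random and excludes such short relations.

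### 4.3 Task Complexity of Convex Mixing

For balance one, we identify when the leading term of the exponent improves.

**Theorem 2.** *(a) Suppose that all vectors in $\mathcal W$ have balance one and order at most $k$. Then $\kappa(\mathcal W)\ge d-2\sqrt{dk}$, and for all $\varepsilon\in(0,1)$,*
$$T_{\mathcal W}(\varepsilon)\ge\tfrac12\,\varepsilon^{-(1-\gamma)d},\qquad\gamma=7\sqrt{\frac{k}{\min\{d,\log(1/\varepsilon)\}}}.$$

*(b) For $2\le k\le d+1$ and $\varepsilon\in(0,1)$, we have $T_{\mathcal C_k}(\varepsilon)\le C_d\,\varepsilon^{-(d-k/2)}$.*

*Consequently, as $d\to\infty$, we have $\kappa(\mathcal C_k)/d\to1$ if and only if $k/d\to0$.*

The hard tasks in (a) are the leaves of a hierarchy, with one quadratic coordinate for each level. A mixture of $k$ leaves can branch away from a given leaf at no more than $k$ levels, and only those levels cause an extra loss of accuracy. The same tasks are covered by the rule $\theta_1+\theta_2-\theta_3$ after $O_d(\varepsilon^{-d/2})$ draws.

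### 4.4 Few-Shot Risk

**Theorem 3.** *(a) Suppose that $Q_S$ is always compactly supported in the closure of $\mathcal W(S)$. If $T<T_{\mathcal W}(\varepsilon)$ and $\tau\sqrt d\le\varepsilon$, then $\mathcal R\ge\varepsilon^2/8$ for some $\pi\in\mathcal P_d$.*

*(b) If $p\le d/4$, training with $\mathcal A_p$ gives, for every $\pi\in\mathcal P_d$,*
$$\mathcal R\le64p^2(p/T)^{2p/d}+144\,\tau^2p\log(2T).$$

*(c) If $T\ge d$ and $p=\lceil d\log(2T)\rceil$, training with $\mathcal A_p$ gives, for every $\pi\in\mathcal P_d$,*
$$\mathcal R\le C\Big(\frac dT+\frac{\sigma^2d}{n}\Big)\log^2(2T).$$
*If also $d\tau^2\le1\le D\tau^2$, every estimator based on $S$ and the support set has mean squared error at least $c(d/T+\sigma^2d/n)$ for some $\pi\in\mathcal P_d$.*

By (a), further shots cannot compensate for having too few tasks for the chosen rule. By (c), augmentation alone can give a meta-learner with no structural bias nearly the best possible worst-case risk.

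## 5 Related Work

**Task augmentation and task complexity.** MLTI followed earlier augmentation methods for meta-learning (Ni et al., 2021), and Lee et al. (2022) replaced its interpolation with a learned set function. Both interpolation methods are analyzed as regularizers, in the manner of Zhang et al. (2021). Those analyses do not compare mixing rules by the number of tasks they require. Du et al. (2021) and Tripuraneni et al. (2021) obtain polynomial guarantees by explicitly fitting a shared subspace. A polynomial rate is therefore not new in itself. The content of Theorem 3(c) is that augmentation attains one for an unrestricted learner.

**Analogies.** Generating data from differences is an established technique (Hariharan and Girshick, 2017; Kumar et al., 2019; Wei, 2021). It also appears in analogical classification (Hug et al., 2016) and task arithmetic (Ilharco et al., 2023). Ousherovitch and Wang (2026) study extrapolation under the assumption that a target task is reachable from a known task by a known transformation. Theorem 1(a) quantifies when additive reachability holds automatically for an i.i.d. test task.

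**Geometry and additive combinatorics.** Convex hulls of subexponentially many points can miss typical new points (see Balestriero et al., 2021). Free sets for $\mathcal B_p$ are quantitative versions of neighborly polytopes (Donoho and Tanner, 2009), and Theorem 1(b) applies the standard argument of Candès, Romberg and Tao (2006). Sums of squares were used for neighborly embeddings by Kalai and Wigderson (2008). Parts (c) and (d) combine that idea with a list-size argument of the kind used in coding theory.

The counting in Theorem 1(a) is the classical argument for Sidon and $B_h$ sets. Theorem 2 builds on the convexity idea of Behrend (1946) and the packing argument of Dudley (1974). Ruzsa (1993) studied the contrast between convex and symmetric equations for fixed integer coefficients, whereas we must exclude approximate solutions for all real weights at once. The planar case with two weights is the Motzkin–Schmidt strip problem (see arXiv:2612.09811). Lemmas 1 and 2 adapt standard arguments for exponential weights (Leung and Barron, 2006) and leave-one-out prediction (Haussler et al., 1994).

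## 6 Conclusion

For tasks in an unknown subspace, the number of negative weights controls the worst-case benefit of linear mixing. In the ranges covered by Theorem 1, task analogies are nearly optimal for their balance.

These results are compatible with the empirical success of MLTI. The hard distributions at high accuracy depend on $\varepsilon$, and interpolation can help on favorable distributions. The analysis also assumes a fixed representation and exact minimization of the meta-training objective. It does not cover learned nonlinear mixing or the cost of optimization. The constant in Theorem 1(c), the factor $\lambda_p$ in (d), and a factor $\log p$ in the exponent at constant accuracy remain open.

## Reproducibility Statement

The paper is theoretical and reports no experiments. Appendix B contains all proofs and states each external result where it is used.

## A Pseudocode

**Algorithm 1: Meta-training with task analogies.** The inputs are $T$ tasks with prototypes $\theta_1,\dots,\theta_T$ and an integer $p$. Repeat the following steps.

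1. Draw $i_1,\dots,i_{2p-1}$ independently and uniformly from $\{1,\dots,T\}$.
2. Draw an episode from task $i_1$.
3. Add $\sum_{j=1}^{p-1}(\theta_{i_{2j}}-\theta_{i_{2j+1}})$ to every sample.
4. Update the meta-learner on this episode, whose task is (1).

At meta-test time, apply the learned adaptation map to the unmodified support set.

## B Additional Theoretical Analysis

### B.1 Proof of Lemma 1

**(a)** Let $\omega_y$ be the posterior distribution, whose mean is $A_Q(y)$, and put $r=\mathrm{err}(Q,\theta)$. Differentiation gives $\nabla A_Q(y)=\mathrm{Cov}(\omega_y)/\tau^2$. Gaussian integration by parts then yields
$$\mathbb E\operatorname{tr}\mathrm{Cov}(\omega_Y)=\tau\,\mathbb E\langle Z,A_Q(Y)-\theta\rangle\le\tau\sqrt d\,r.$$
The inequality is Cauchy–Schwarz, using that $A_Q(Y)-\theta$ lies in a fixed $d$-dimensional subspace. Hence
$$\mathrm{dist}(\theta,\operatorname{supp}Q)^2\le\mathbb E\int|u-\theta|^2\,\omega_Y(du)\le r^2+\tau\sqrt d\,r\le\big(r+\tau\sqrt d/2\big)^2.$$

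**(b)** Put $v_i=u_i-\theta$, and assume that $|v_1|$ is smallest. The posterior weights $\omega_i$ satisfy
$$|Y-u_i|^2-|Y-u_1|^2=2\tau^2\log(\omega_1/\omega_i)\le2\tau^2\log(1/\omega_i).$$
Average with weights $\omega_i$, bound their entropy by $\log M$, and take expectations. With $R^2=\mathbb E\sum_i\omega_i|v_i|^2$, this gives
$$R^2\le|v_1|^2+2\tau^2\log M+2\tau\,\mathbb E\sum_i\omega_i\langle Z,v_i\rangle.$$
Let $g=\max_i|\langle Z,v_i\rangle|/|v_i|$, with $0/0=0$. Since $\mathbb Ee^{g^2/4}\le\sqrt2M$, Jensen's inequality gives $\mathbb Eg^2\le4\log(2M)$.

Put $h=\tau\sqrt{\log(2M)}$. Cauchy–Schwarz now gives $R^2\le|v_1|^2+2h^2+4hR$, so $R\le|v_1|+6h$. Finally, $\mathrm{err}(Q,\theta)\le R$ by convexity. ∎

### B.2 Proof of Lemma 2

Write $\alpha=\alpha_{\mathcal W}(\varepsilon)$. Among $T+1$ i.i.d. tasks, mark those at distance more than $\varepsilon$ from the set generated by the other $T$. The marked tasks are distinct, because $S\subseteq\mathcal W(S)$. They form an $\varepsilon$-free set, because $\mathcal W(\cdot)$ is monotone under inclusion. At most $\alpha$ tasks are therefore marked, and exchangeability gives $\mathbb P(\Delta>\varepsilon)\le\alpha/(T+1)$.

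Conversely, let $\pi$ be uniform on an $\varepsilon$-free set of size $\alpha$. Then $\mathbb P(\Delta>\varepsilon)\ge\mathbb P(\theta\notin S)\ge1-T/\alpha$, which exceeds $1/2$ for $T<\alpha/2$. ∎

### B.3 Proof of Theorem 1

The lower bounds for $\mathcal B_p$ use the following fact.

**Observation.** Let $x_1,\dots,x_N$ be points, and let $u$ be a mixture of balance at most $p$ of the points $x_j$ with $j\ne i$. Collecting terms gives $x_i-u=\sum_ja_jx_j$, where $a_i=1$ and $\sum_ja_j=0$. Either $a$ or $-a$ has at most $p$ positive entries.

#### B.3.1 Part (a)

Let $P$ be $\varepsilon$-free for $\mathcal A_p$, with $N\ge p$ points. Take two distinct $p$-element subsets of $P$ and remove their intersection. This leaves disjoint sets $I$ and $J$ of equal positive size. For $x\in I$, the difference between the two subset sums is
$$x-\Big(\sum_{y\in J}y-\sum_{y\in I\setminus\{x\}}y\Big).$$
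The expression in parentheses belongs to $\mathcal A_p(P\setminus\{x\})$, after padding with terms $y-y$ for some $y\in J$. The $\binom Np$ subset sums are thus more than $\varepsilon$ apart. They lie in a ball of radius $p$, so comparing volumes gives
$$(N/p)^p\le\binom Np\le(1+2p/\varepsilon)^d.$$
Consequently, for every $\varepsilon>0$,
$$\alpha_{\mathcal A_p}(\varepsilon)\le p\,(1+2p/\varepsilon)^{d/p}.\tag{2}$$

For the lower bound we use the theorem of Bose and Chowla (1962): the set $\{0,\dots,R-1\}$ contains at least $c_pR^{1/p}$ integers such that each sum of $p$ of them determines the multiset of summands. Take $R=M^d$, and replace each integer by its vector of base-$M$ digits. The map from digits to integers is linear, so these vectors have the same property.

In particular, no such vector equals a mixture (1) of the others. The difference is an integer vector, so it has norm at least one. After scaling by $1/(M\sqrt d)$, the set is $\varepsilon$-free whenever $M<1/(\varepsilon\sqrt d)$. Take the largest such positive integer $M$; if there is none, use $\alpha\ge1$. Lemma 2 gives both bounds. ∎

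#### B.3.2 Part (b)

We use the following form of the restricted isometry theorem (Baraniuk et al., 2008). There are absolute constants $c_1,c_2>0$ with this property. If $\Phi$ is a $d\times N$ matrix with independent uniform entries $\pm d^{-1/2}$ and $r\log(eN)\le c_1d$, then with probability at least $1-2e^{-c_2d}$,
$$\tfrac45|v|\le|\Phi v|\le\tfrac65|v|\quad\text{for all }v\text{ with at most }r\text{ nonzero entries}.$$
Let the columns be the test task and the $T$ training tasks, and take $r=5p$. If $c$ is small enough and $1\le T\le ce^{cd/p}$, the size condition holds and the probability exceeds $1/2$.

On this event, let $a$ have sum zero and positive entries on a set $I$ with $|I|\le p$. Then $\|a_{I^c}\|_1=\|a_I\|_1\le\sqrt p\,|a_I|$. Divide $I^c$ into blocks $K_1,K_2,\dots$ of size $4p$, the last possibly smaller, in decreasing order of $|a_j|$. Each entry of a block is at most the average magnitude in the preceding block, so
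$$\sum_{l\ge2}|a_{K_l}|\le\|a_{I^c}\|_1/\sqrt{4p}\le|a_I|/2.$$
With $H=I\cup K_1$, it follows that
$$|\Phi a|\ge\tfrac45|a_H|-\tfrac35|a_I|\ge\tfrac15|a_H|\ge\tfrac15\|a\|_\infty.$$
The observation gives $\Delta\ge1/5>1/6$. ∎

#### B.3.3 From nonnegative functionals to free sets

Let $z$ be uniform on the unit sphere of $\mathbb R^m$, and let $\Pi$ be an orthogonal projection of rank $q$. Dasgupta and Gupta (2003, Lemma 2.2) show that $\mathbb P(|\Pi z|^2\le\beta q/m)\le(\beta e^{1-\beta})^{q/2}$ for $\beta<1$. For $q\ge m/2$, this implies
$$\mathbb P(|\Pi z|\le t)\le(3t)^q\qquad\text{for all }t>0.\tag{3}$$

**Lemma 3.** *Let $d\ge8p$, $d_1\le d/2$, $B\ge3$ and $0<\nu\le d/(4p)$. Let $G$ be a random vector with values in a subset $\Gamma$ of the unit ball of $\mathbb R^{d_1}$. Suppose that for any $p$ points of $\Gamma$ one can measurably choose a linear functional $f$ of norm at most one that vanishes at those points, is nonnegative on $\Gamma$, and satisfies*
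$$\mathbb P\big(f(G)\le t^2\big)\le(Bt)^\nu\qquad\text{for all }t>0.$$
*Then $\alpha_{\mathcal B_p}(\varepsilon)\ge\frac14(4B^3\varepsilon)^{-\nu/6}$ for all $\varepsilon>0$.*

*Proof.* Put $t=(4\varepsilon)^{1/3}$ and $N=\lfloor\frac12(Bt)^{-\nu/2}\rfloor$. If $N=0$, the claim follows from $\alpha\ge1$. Otherwise $Bt<1$, and it suffices to construct an $\varepsilon$-free set of size $N$.

*Construction.* Draw independent copies $G_1,\dots,G_N$ of $G$. Independently, draw $z_1,\dots,z_N$ uniformly from the unit sphere of $\mathbb R^{d-d_1}$. For each tuple $I\in[N]^p$, let $f_I$ be the functional associated with $(G_i)_{i\in I}$, and define
$$\Lambda_I=\{j\notin I:f_I(G_j)\le t^2\}.$$
We claim that the following properties hold together with positive probability.

- (i) Every $\Lambda_I$ has at most $p-1$ elements.
- (ii) Every $z_i$ is at distance more than $t$ from the span of any $2p-2$ or fewer of the other $z_j$.

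Given $(G_i)_{i\in I}$, the other $G_j$ are independent. A union bound over $I$ and over $p$ further indices shows that (i) fails with probability at most $N^{2p}(Bt)^{\nu p}\le4^{-p}$.

Since $d-d_1\ge d/2\ge4p$, each span in (ii) has codimension at least $(d-d_1)/2\ge d/4\ge\nu p$. By (3), property (ii) also fails with probability at most $N^{2p}(Bt)^{\nu p}\le4^{-p}$. This proves the claim. Fix such an outcome, and put $x_j=(G_j,z_j)/\sqrt2$.

*Concentration on few points.* Let $a\in\mathbb R^N$ have at most $p$ positive entries, and put $\eta=|\sum_ja_jx_j|$. Choose $I$ to contain their indices, and let $H=I\cup\Lambda_I$, so that $|H|\le2p-1$. The functional $f_I$ vanishes at $G_i$ for $i\in I$, and $a_j\le0$ for $j\notin I$. Therefore
$$t^2\sum_{j\notin H}|a_j|\le\sum_{j\notin I}|a_j|f_I(G_j)=-f_I\Big(\sum_ja_jG_j\Big)\le\sqrt2\,\eta.\tag{4}$$

*Exclusion of short relations.* For $i\in H$, property (ii) and (4) give
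$$t|a_i|\le\Big|\sum_{j\in H}a_jz_j\Big|\le\sqrt2\,\eta+\sum_{j\notin H}|a_j|\le3\eta/t^2.$$
Together with (4), this proves $\eta\ge t^3\|a\|_\infty/3$. In particular, the $x_j$ are distinct. Since $t^3/3>\varepsilon$, the observation shows that they form an $\varepsilon$-free set. ∎

#### B.3.4 Part (c)

Put $L=\lfloor d/(8p^2)\rfloor\ge1$. Draw $y_1,\dots,y_L$ independently and uniformly from the unit sphere of $\mathbb R^{2p}$, and let
$$G=L^{-1/2}\big(y_1y_1^\top,\dots,y_Ly_L^\top\big).$$
With the Frobenius norm on symmetric matrices, $G$ is a unit vector in dimension $Lp(2p+1)\le d/2$.

Given $p$ values of $G$, choose for each $l$ an orthogonal projection $\Pi_l$ of rank $p$ that annihilates their $l$-th vectors. The functional
$$f(G)=\frac1{L\sqrt p}\sum_{l=1}^L|\Pi_ly_l|^2$$
is linear in $G$ and has norm one. It is nonnegative and vanishes at the given values.

If $f(G)\le t^2$, at least $L/2$ indices satisfy $|\Pi_ly_l|\le\sqrt2\,p^{1/4}t$. For $17p^{1/4}t\le1$, independence and (3) give
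$$\mathbb P\big(f(G)\le t^2\big)\le2^L\big(3\sqrt2\,p^{1/4}t\big)^{pL/2}\le\big(17p^{1/4}t\big)^{pL/2}.$$
For larger $t$, the final bound is trivial. Lemma 3 therefore applies with $B=17p^{1/4}$ and $\nu=pL/2$, which lies between $d/(32p)$ and $d/(16p)$. Lemma 2 gives the claim with $C=2\cdot10^4$. ∎

#### B.3.5 Part (d)

Put $m=\lceil\sqrt{\log_2(2p)}\rceil$, and let $s\ge1$ be the least integer with $\binom{m+s}m>p$. Minimality gives $\binom{m+s}m\le(m+1)p$ and $s\le mp^{1/m}\le m2^m$. Let $\phi(y)$ list the monomials of degree at most $2s$ in $m$ variables. Its length $M$ satisfies
$$p<M=\binom{m+2s}m\le2^m\binom{m+s}m\le2^m(m+1)p.$$
Choose the constant in $\lambda_p$ so that $\lambda_p\ge96m(m+1)4^m$. Then $d\ge8M$, and $L=\lfloor d/(8M)\rfloor\ge1$. Draw $y_1,\dots,y_L$ independently and uniformly from $[0,1]^m$, and put
$$G=(LM)^{-1/2}\big(\phi(y_1),\dots,\phi(y_L)\big).$$

Fix $p$ values of $G$. By counting dimensions, there is for each $l$ a nonzero polynomial $q_l$ of degree at most $s$ that vanishes at their $l$-th points. It can be chosen measurably by Gaussian elimination. Normalize it so that $\sup_{[0,1]^m}|q_l|=1$. By equivalence of norms, there is $K\ge1$, depending only on $d$ and $p$, such that
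$$f(G)=K^{-2}\sum_{l=1}^Lq_l(y_l)^2$$
is a linear functional of norm at most one. It is nonnegative and vanishes at the given values.

The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{[0,1]^m}|q|\le\big(4m/\mathrm{vol}(E)\big)^s\sup_E|q|$$
for every polynomial $q$ of degree at most $s$ and every $E\subseteq[0,1]^m$ of positive measure. It follows that $\mathbb P(|q_l(y_l)|\le r)\le4mr^{1/s}$. If $f(G)\le t^2$, then $|q_l(y_l)|\le Kt$ for all $l$, so
$$\mathbb P\big(f(G)\le t^2\big)\le\big((4m)^sKt\big)^{L/s}.$$
Apply Lemma 3 with $\nu=L/s\le d/(4p)$, and then Lemma 2. We obtain
$$\kappa(\mathcal B_p)\ge\frac{L}{6s}\ge\frac d{96Ms}\ge\frac d{p\lambda_p}.\qquad∎$$

### B.4 Proof of Theorem 2

#### B.4.1 Part (a)

*Construction.* Fix an integer $1\le J<d$ and a number $0<\rho\le1/5$. Let $U$ be a maximal subset of the unit ball of $\mathbb R^{d-J}$ with pairwise distances at least $5\rho$. Comparing volumes gives $|U|\ge(5\rho)^{-(d-J)}$. For a word $x=(x_0,\dots,x_{J-1})\in U^J$, define
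$$t_J(x)=0,\qquad t_j(x)=x_j+\rho\,t_{j+1}(x),$$
$$\Psi(x)=\big(t_0(x),|t_0(x)|^2,\dots,|t_{J-1}(x)|^2\big)\in\mathbb R^d.$$
Then $|t_j(x)|\le2$ and $|\Psi(x)|\le5\sqrt J$.

We claim that if a random word $y$ takes at most $k$ values, all different from $x$, then
$$\eta:=|\Psi(x)-\mathbb E\Psi(y)|\ge(\rho/9)^{J+k}.\tag{5}$$

Let $\delta_j=t_j(y)-t_j(x)$, and let $V_j$ be the probability that $y$ and $x$ differ at some position before $j$. Put
$$\beta_j=\max\{\eta,\ |\mathbb E\delta_j|,\ V_j\}.$$
Thus $\beta_0=\eta$ and $\beta_J\ge V_J=1$. The recursion for $t_j$ gives
$$|\mathbb E\delta_{j+1}|\le\big(|\mathbb E\delta_j|+\mathbb E|y_j-x_j|\big)/\rho.\tag{6}$$

*Levels with $V_{j+1}=V_j$.* Almost surely, $y_j\ne x_j$ only if the words already differ at an earlier position. Hence $\mathbb E|y_j-x_j|\le2V_j$, and (6) gives $\beta_{j+1}\le3\beta_j/\rho$.

*Levels with $V_{j+1}>V_j$.* The quadratic coordinate at level $j$ gives
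$$\mathbb E|\delta_j|^2=\mathbb E|t_j(y)|^2-|t_j(x)|^2-2\langle t_j(x),\mathbb E\delta_j\rangle\le5\beta_j.$$
If $y_j\ne x_j$, then $|\delta_j|\ge|y_j-x_j|-4\rho\ge|y_j-x_j|/5\ge\rho$. Therefore
$$\mathbb E|y_j-x_j|\le25\beta_j/\rho,\qquad\mathbb P(y_j\ne x_j)\le5\beta_j/\rho^2.$$
Using (6) and $V_{j+1}\le V_j+\mathbb P(y_j\ne x_j)$, we obtain $\beta_{j+1}\le27\beta_j/\rho^2$.

Each value of $y$ has one first position of disagreement with $x$, so at most $k$ levels are of the second kind. It follows that $1\le\eta\,(3/\rho)^J(9/\rho)^k$, which proves (5).

*Counting.* Take $\rho=27\varepsilon^{1/(J+k)}$, and suppose first that $\rho\le1/5$. Since $3^{J+k}>5\sqrt J$, inequality (5) shows that the $|U|^J$ points $\Psi(x)/(5\sqrt J)$ are distinct and form an $\varepsilon$-free set for $\mathcal C_k$.

This set is also $\varepsilon$-free for $\mathcal W$. Indeed, after a possible change of sign, the vector $a$ in the observation of Appendix B.3 has exactly one positive entry and at most $k$ negative entries. The positive entry equals $\|a\|_\infty\ge1$. Dividing by it leaves one point minus a convex combination of at most $k$ others.

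Put $\ell=\log(1/\varepsilon)$. Since $\log135<5$,
$$\log\alpha_{\mathcal W}(\varepsilon)\ge(d-J)J\Big(\frac\ell{J+k}-5\Big).\tag{7}$$
If $\rho>1/5$, the right side is negative, so (7) still holds.

For the exponent we may assume $k<d$. Taking $J=\lfloor\sqrt{dk}\rfloor$ in (7) and using Lemma 2 gives
$$\kappa(\mathcal W)\ge\frac{(d-J)J}{J+k}\ge d-J-\frac{dk}{J+k}\ge d-2\sqrt{dk}.$$
For the uniform bound, put $M=\min\{d,\ell/5\}$. If $M\le9k$, then $\gamma>1$ and the claim is trivial. Otherwise take $J=\lfloor\sqrt{kM}\rfloor$. Then (7) gives
$$\frac{\log\alpha_{\mathcal W}(\varepsilon)}{d\ell}\ge1-\frac Jd-\frac k{J+k}-\frac{5J}\ell\ge1-3\sqrt{k/M}\ge1-\gamma.$$
Lemma 2 completes the proof. ∎

#### B.4.2 Part (b)

Let $P$ be $\varepsilon$-free for $\mathcal C_k$, and write $\mathbb R^d=\mathbb R^{k-1}\times\mathbb R^{d-k+1}$. Partition the unit ball of the second factor into at most $C_d\,\varepsilon^{-(d-k+1)}$ cells of diameter at most $\varepsilon/2$. Suppose that $N\ge2$ points of $P$ lie over one cell, with first components $x_1,\dots,x_N$.

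Each $x_i$ is more than $\varepsilon/2$ from the convex hull of the others. Otherwise, Carathéodory's theorem would give a convex combination of at most $k$ other points of $P$ within $\varepsilon$ of the $i$-th point. There are thus unit vectors $u_i$ with $\langle u_i,x_i-x_j\rangle>\varepsilon/2$ for all $j\ne i$.

Consider the points $x_i+su_i$ with $s\in\{1,1+\sqrt\varepsilon,1+2\sqrt\varepsilon,\dots\}\cap[1,2]$. For $i\ne j$,
$$|x_i+su_i-x_j-s'u_j|^2\ge2\langle x_i-x_j,su_i-s'u_j\rangle>2\varepsilon.$$
We obtain at least $N/\sqrt\varepsilon$ points with pairwise distances at least $\sqrt\varepsilon$, in a ball of radius $3$ in $\mathbb R^{k-1}$. Hence $N\le7^{k-1}\varepsilon^{-(k-2)/2}$. Summing over the cells and applying Lemma 2 proves (b).

The last assertion of the theorem follows from (a) and (b), because $\kappa(\mathcal C_k)$ is nonincreasing in $k$ and $\kappa(\mathcal C_1)=d$. ∎

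### B.5 Proof of Theorem 3

**(a)** Some $\pi\in\mathcal P_d$ has $\mathbb P(\Delta>\varepsilon)>1/2$. On that event, Lemma 1(a) gives $\mathrm{err}(Q_S,\theta)\ge\varepsilon/2$.

**(b)** The training distribution is uniform on a list of $T^{2p-1}$ tasks. Lemma 1(b) therefore gives
$$\mathcal R\le2\,\mathbb E\Delta^2+144\,\tau^2p\log(2T).\tag{8}$$
Always $\Delta\le2$. Put $\varepsilon_0=4p(p/T)^{p/d}$. By Lemma 2 and (2), we have $\mathbb P(\Delta>\varepsilon)\le(\varepsilon_0/\varepsilon)^{d/p}$. Since $d/p\ge4$,
$$\mathbb E\Delta^2\le\varepsilon_0^2+\int_{\varepsilon_0}^\infty2\varepsilon\,(\varepsilon_0/\varepsilon)^4\,d\varepsilon=2\varepsilon_0^2.$$
Substituting into (8) proves (b).

**(c)** Take $\varepsilon=T^{-1/2}$. Since $p\le3T^2$, we have $1+2p/\varepsilon\le(2T)^3$. Inequality (2) gives $\alpha_{\mathcal A_p}(\varepsilon)\le e^3p$, and hence $\mathbb E\Delta^2\le(1+4e^3p)/T$. The upper bound follows from (8), which holds for every $p$.

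For the lower bound, consider a uniform sign $\pm b$ observed in $\mathcal N(0,\tau^2)$ noise, with $b\le\tau$. Every test of the sign errs with probability at least $c_0=\mathbb P(\mathcal N(0,1)>1)$. Every estimator therefore has mean squared error at least $c_0b^2$.

First let $\pi$ be uniform on $\{\pm\tau\}^d\times\{0\}^{D-d}$, which lies in the unit ball. The training tasks are independent of the test task, so the risk is at least $c_0\tau^2d$.

Next draw $v_1,\dots,v_d$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Let $\pi_v$ choose each $v_i$ with probability $1/(2T)$, and the origin otherwise. Reveal to the estimator which index was chosen for each of the $T+1$ tasks. With probability
$$\frac d{2T}\Big(1-\frac1{2T}\Big)^T\ge\frac d{4T},$$
the test task is a $v_i$ whose index was not chosen in training. Its coordinates are then conditionally independent signs of size $D^{-1/2}\le\tau$, so the conditional risk is at least $c_0$. Averaging over $v$ shows that some $\pi_v$ has risk at least $c_0d/(4T)$. The larger of the two lower bounds proves the claim. ∎

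### B.6 Discussion of the Model

**Estimated training tasks.** Suppose that each training task is replaced by an estimate within distance $\xi$. Each analogy moves by at most $(2p-1)\xi$. Lemma 1(b) needs no subspace assumption, so for the posterior mean over the estimated analogies, the upper bounds on $\sqrt{\mathcal R}$ increase by at most $(2p-1)\xi$.

**Nonlinear task families.** Suppose that $\pi$ is supported in the unit ball, within distance $\varepsilon/(4p)$ of a union of $K$ subspaces of dimension $d$. Divide an $\varepsilon$-free subset of the support according to the nearest subspace. Within each part, the $p$-element subset sums remain more than $\varepsilon/2$ apart after projection onto that subspace. The proofs of (2) and Lemma 2 then give, for $\mathcal A_p$,
$$\mathbb P(\Delta>\varepsilon)\le\frac{Kp\,(1+4p/\varepsilon)^{d/p}}{T+1}.$$
Algorithm 1 does not need to know the subspaces or which tasks lie near each one.

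**CutMix.** Yao, Zhang and Finn also mix images by replacing a rectangle. The lower bound for pairs extends to this operation on large images. Consider $b\times b$ images, where $d$ divides $b$ and $b\ge2d/\varepsilon$. Let $V$ be the $d$-dimensional space of images that are constant on each residue class of columns modulo $d$.

A rectangle covering a fraction $\lambda$ of the image covers a fraction within $d/b$ of $\lambda$ of each class. For $\theta,\theta'$ in the unit ball of $V$, the projection of their CutMix onto $V$ is therefore within $2d/b\le\varepsilon$ of $\lambda\theta+(1-\lambda)\theta'$. Hence CutMix needs at least $T_{\mathcal C_2}(2\varepsilon)$ tasks to reach accuracy $\varepsilon$ in the worst case.
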